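\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,bm,cite,url}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Problem}{Problem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Remark}{Remark}
\newtheorem{Assumption}{Assumption}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\mb}[1]{\mathbb{#1}}
\newcommand{\abs}[1]{\lVert #1\rVert}

\title{\LARGE Communication-free Bearing-only Formation Tracking of Nonholonomic Agents with Bounded Inputs and Maneuvering Leaders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A bearing-only tracking protocol is proposed for nonholonomic followers in two or three dimensions that have limited speed and turn rate, do not communicate, and do not know the leaders' time-varying velocities. Sensing is undirected, the followers share a reference orientation, and the gains are set from known bounds. The target formation is bearing localizable and may translate and scale. The speed limit may exceed the bound on the target speeds by any positive margin. Suppose that the first two derivatives of each target velocity are at most $\rho$ and $\rho^2$ times the target speed, and that the turn-rate limit $\bar\omega$ exceeds a multiple of $\rho$ determined by the network and the margin. Then the tracking error converges to zero exponentially from all initial positions and headings. If only an acceleration bound $\bar a$ is assumed, the same protocol has ultimate error $O(\bar a/\bar\omega^2)$ for large $\bar\omega$. No controller can improve either order. The agents are points, and collisions are excluded only under an explicit condition on the initial error.
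\end{abstract}

\section{Introduction}
In bearing-only formation control, a team of agents reaches a prescribed pattern using only the directions in which they see each other \cite{Zhao2016tac,Zhao2019tac}. Since a camera supplies these directions without emitting a signal, the approach is most useful when the agents also refrain from communicating. The followers must then keep up with leaders whose velocity they can neither measure nor receive.

Constant-velocity leaders were treated in \cite{Zhao2019tac}, where the law for unicycles uses the reference velocity. Tran and Kim \cite{Tran2022} removed this requirement. Their main result \cite[Thm.~1]{Tran2022} is that nonholonomic followers converge to an infinitesimally bearing rigid formation without communication, provided that the leaders share a constant velocity and no collision occurs. It gives no convergence rate and does not consider input limits. Time-varying leader velocities were left there as future work. For a single unicycle, saturated inputs and constant-velocity beacons are studied in \cite{Cheah2026}.

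For time-varying velocities, the nonholonomic design of \cite{Li2021} relies on an observer that exchanges estimates. Without communication, exact tracking is known for single integrators \cite{Trinh2022,Nguyen2023}, and practical tracking is obtained in \cite{Huang}. Song, Liu and Feng proved local practical tracking for Euler--Lagrange agents \cite{Song2026a}. They then proved global practical tracking for planar double integrators on graphs containing a Henneberg-type subgraph, assuming no collisions \cite{Song2026b}. These last two laws use bearing rates and require full actuation. A unicycle can be converted into a double integrator by dynamic feedback, but the conversion is singular at zero speed \cite{Oriolo2002,Tariq2026} and does not respect a turn-rate limit.

This letter addresses the time-varying problem for the nonholonomic model of \cite{Tran2022}. As in that work, sensing is undirected and the followers share a reference orientation. We assume that the target is bearing localizable and that its speeds have a known bound below the followers' speed limit. The first contribution is a protocol with forward-only motion that respects given limits on speed and turn rate. It needs no bearing rates, and in the plane it uses one bit per neighbor. Theorem~\ref{thm:exact} shows that it tracks translating and scaling formations exactly, globally and exponentially. The theorem requires that two derivatives of the target velocities be bounded relative to the target speeds, and that the turn-rate limit be large enough compared with these bounds. For constant velocities, any positive turn-rate limit suffices. Secondly, for targets with bounded acceleration, which may stop and reverse, Theorem~\ref{thm:practical} gives an ultimate error that decreases with the square of the turn-rate limit once this limit is large. Theorem~\ref{thm:lower} implies that both results have the best possible order. In exchange, our law is discontinuous, and its gains depend on bounds for the network and the maneuver, which \cite{Tran2022} does not need.

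Several ingredients come from earlier work. Signum feedback of projected errors and the estimate \eqref{eq:psi_a} below appear for single integrators in \cite{Nguyen2023}, and binary sensing appears in \cite{Jafarian2015}. Damped momentum dynamics with a non-quadratic kinetic energy are studied in \cite{Maddison2018}. Absorbing a smooth disturbance by integration by parts is the idea of \cite{Xian2004}, and adding a cross term to a convex function of the energy is a standard device \cite{Malisoff2009}. We combine these with a dead zone in the map from momentum to velocity, which removes the nonholonomic constraint exactly at a bounded turn rate. The main work is a Lyapunov function that remains strict in spite of the dead zone and the speed saturation.

Section~\ref{sec:problem} formulates the problem. Section~\ref{sec:exact} gives the protocol and proves exact tracking. Section~\ref{sec:general} treats general maneuvers and lower bounds, and Section~\ref{sec:conclusion} concludes.

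\section{Preliminaries and Problem Formulation}\label{sec:problem}
\subsubsection*{Notation}
The Euclidean norm and its induced matrix norm are written $\abs{\cdot}$, and $(x)_+=\max\{x,0\}$. For a unit vector $\bm g$, let $\bm P_{\bm g}=\bm I-\bm g\bm g^\top$. We identify $\mb R^2$ with $\mb R^2\times\{0\}$, so planar angular velocities are normal to the plane. Absolute continuity is meant on bounded intervals, and relations between time derivatives hold almost everywhere.

\subsection{Graph theory}
The sensing graph $\mc G=(\mc V,\mc E)$ is fixed and undirected. Its vertices are split into a set $\mc V_l$ of leaders and a set $\mc V_f$ of $n_f\ge1$ followers. Edges between two leaders play no role and are omitted. The neighbor set of $i$ is $\mc N_i$, and $N=\max_{i\in\mc V_f}|\mc N_i|$. A sum over $\mc E$ counts each edge $\{i,j\}$ once.

\subsection{Problem formulation}
Each follower has a position $\bm p_i\in\mb R^d$, $d\in\{2,3\}$, and a unit heading $\bm h_i$, with
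\begin{equation}\label{eq:model}
\dot{\bm p}_i=u_i\bm h_i,\qquad \dot{\bm h}_i=\bm\omega_i\times\bm h_i .
\end{equation}
For given $\bar u,\bar\omega>0$, the inputs must satisfy
\begin{equation}\label{eq:limits}
0\le u_i\le\bar u,\qquad \abs{\bm\omega_i}\le\bar\omega .
\end{equation}
Let $\bm z_{ij}=\bm p_j-\bm p_i$, and let $\bm g_{ij}=\bm z_{ij}/\abs{\bm z_{ij}}$ when $\bm z_{ij}\ne\bm0$.

Constant desired bearings $\bm g_{ij}^*=-\bm g_{ji}^*$ are given on the edges. A \emph{target} is a trajectory $\bm p^*(t)$ for which $\bm p_j^*(t)-\bm p_i^*(t)$ is a positive multiple of $\bm g_{ij}^*$ on every edge. It may therefore translate and change scale. The leaders satisfy $\bm p_i=\bm p_i^*$. Write $\bm v_i^*=\dot{\bm p}_i^*$, $\bm\delta_i=\bm p_i-\bm p_i^*$ and $\bm P_{ij}=\bm P_{\bm g_{ij}^*}$. Let $\bm\delta$ stack the followers' errors. The follower block $\bm{\mc B}_{ff}$ of the bearing Laplacian is the symmetric matrix defined by
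\begin{equation}\label{eq:B}
\bm w^\top\bm{\mc B}_{ff}\bm w=\sum_{\mc E}\abs{\bm P_{ij}(\bm w_j-\bm w_i)}^2,
\end{equation}
where $\bm w_i=\bm0$ for $i\in\mc V_l$.

\begin{Assumption}\label{ass:loc}
There is a known $\lambda>0$ such that $\lambda_{\min}(\bm{\mc B}_{ff})\ge\lambda$.
\end{Assumption}

Positive definiteness of $\bm{\mc B}_{ff}$ is bearing localizability \cite{Zhao2016auto}, which follows from the rigidity assumption of \cite{Tran2022}. Taking $\bm w$ supported on one follower in \eqref{eq:B} shows that $\lambda\le N$.

\begin{Assumption}\label{ass:speed}
Each $\bm v_i^*$ is absolutely continuous and $\abs{\bm v_i^*}\le\bar v$, where $\bar v$ is known and $\Delta:=\bar u-\bar v>0$.
\end{Assumption}

We consider two classes of maneuvers. In both, the condition is imposed on every $i\in\mc V_f$.
\begin{itemize}
\item[(M1)] For some $\rho\ge0$, $\dot{\bm v}_i^*$ is absolutely continuous and
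\[
\abs{\dot{\bm v}_i^*}\le\rho\abs{\bm v_i^*},\qquad \abs{\ddot{\bm v}_i^*}\le\rho^2\abs{\bm v_i^*}.
\]
\item[(M2)] For some $\bar a>0$, $\abs{\dot{\bm v}_i^*(t)}\le\bar a$ for almost all sufficiently large $t$.
\end{itemize}
Constant velocities, including zero, satisfy (M1) with $\rho=0$. Any velocity that is bounded away from zero and has two bounded derivatives satisfies (M1) for some $\rho$. Class (M2) also allows stops and reversals.

\begin{Problem}
Under Assumptions \ref{ass:loc} and \ref{ass:speed}, find inputs obeying \eqref{eq:limits} that make $\bm\delta$ vanish asymptotically for (M1) and become ultimately small for (M2). Apart from constant gains, follower $i$ may use only $\bm h_i$ and $\{\bm g_{ij},\bm g_{ij}^*\}_{j\in\mc N_i}$, expressed in the common orientation.
\end{Problem}

\begin{Remark}
Both $\bm{\mc B}_{ff}\succ0$ and $\bar u>\bar v$ are necessary, even for constant velocities. Suppose $\bm{\mc B}_{ff}\bm w=\bm0$ with $\bm w\ne\bm0$. Adding a small multiple of $\bm w$ to a translating target gives a second target with the same leaders and desired bearings, and the followers cannot converge to both. If $\bar u\le\bar v$, a follower that starts behind a target moving straight at speed $\bar v$ never catches up.
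\end{Remark}

\section{Bearing-only Formation Tracking Control}\label{sec:exact}
This section constructs the protocol and proves exact tracking for the class (M1).

\subsection{Proposed formation tracking control protocol}
Choose gains $b$ and $k$ with
\begin{equation}\label{eq:gains}
0<b\le\frac{\Delta\sqrt\lambda}{16n_f\bar u},\qquad 0<k\le\frac{b\,\bar\omega}{13N}.
\end{equation}
Set $\gamma=3\pi kN/b$ and
\[
\sigma(x)=\bar u\min\{1,(x/b-1)_+\}.
\]
Thus $\sigma$ vanishes on $[0,b]$, is affine on $[b,2b]$, and equals $\bar u$ beyond $2b$. Follower $i$ computes
\begin{equation}\label{eq:r}
\bm r_i=\sum_{j\in\mc N_i}\bm q_{ij},\qquad \bm q_{ij}=\frac{\bm P_{ij}\bm g_{ij}}{\abs{\bm P_{ij}\bm g_{ij}}}.
\end{equation}
For $d=2$, $\bm q_{ij}$ records only the side of the desired bearing line on which $j$ is seen.

The follower stores a vector $\bm\xi_i\in\mb R^d$ and a mode, either \emph{idle} or \emph{active}. It starts idle with $\bm\xi_i(0)=\bm0$. It becomes active when $\abs{\bm\xi_i}$ rises to $2b/3$, and idle again when $\abs{\bm\xi_i}$ falls to $b/3$. The control law is
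\begin{equation}\label{eq:law}
\begin{cases}
\dot{\bm\xi}_i=k(\bm r_i-\bm\xi_i),\\
u_i=\sigma(\abs{\bm\xi_i}),\\
\bm\omega_i=\bm0 &\text{if idle},\\
\bm\omega_i=k\,\dfrac{\bm\xi_i\times\bm r_i}{\abs{\bm\xi_i}^2}+\gamma\bm n_i &\text{if active}.
\end{cases}
\end{equation}
Here $\bm n_i$ is the unit vector along $\bm h_i\times\bm\xi_i$ when this product is nonzero. If $\bm h_i$ points along $\bm\xi_i$, then $\bm n_i=\bm0$. If it points along $-\bm\xi_i$, then $\bm n_i$ is any unit vector orthogonal to $\bm h_i$ (normal to the plane if $d=2$). A follower with small $\bm\xi_i$ does not translate, and this gives it time to turn before it moves again.

The discontinuity in \eqref{eq:r} is understood in Filippov's sense \cite{Filippov1988}. When $\bm P_{ij}\bm z_{ij}=\bm0$, the vector $\bm q_{ij}=-\bm q_{ji}$ may be any element of the range of $\bm P_{ij}$ with norm at most one. In all cases, $\bm q_{ij}$ is a subgradient of $\bm z\mapsto\abs{\bm P_{ij}\bm z}$ at $\bm z_{ij}$. This covers $\bm z_{ij}=\bm0$, so we need not assume that collisions are absent. A \emph{solution} is an absolutely continuous trajectory satisfying \eqref{eq:model} and \eqref{eq:law} almost everywhere with these conventions. All results below hold for every solution.

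\subsection{Stability analysis}
Let $\bm f(\bm\xi)=\sigma(\abs{\bm\xi})\bm\xi/\abs{\bm\xi}$, with $\bm f(\bm0)=\bm0$. The first lemma eliminates the headings.

\begin{Lemma}\label{lm:reduction}
For all initial positions and headings, a solution exists on $[0,\infty)$. Every solution satisfies \eqref{eq:limits}, $\abs{\bm\xi_i}\le N$, $\abs{\dot{\bm\xi}_i}\le2kN$, and
\begin{equation}\label{eq:reduced}
\dot{\bm\delta}_i=\bm f(\bm\xi_i)-\bm v_i^*,\qquad \dot{\bm\xi}_i=k(\bm r_i-\bm\xi_i).
\end{equation}
In particular, $u_i$ is Lipschitz in time and no solution escapes in finite time.
\end{Lemma}
\begin{proof}
Since $\abs{\bm r_i}\le N$, we have
\begin{equation}\label{eq:radial}
\tfrac{d}{dt}\abs{\bm\xi_i}\le k(N-\abs{\bm\xi_i}).
\end{equation}
The bounds on $\bm\xi_i$ and $\dot{\bm\xi}_i$ follow. Hence the mode switches finitely often on bounded intervals. In the active mode $\abs{\bm\xi_i}\ge b/3$, so $\abs{\bm\omega_i}\le3(1+\pi)kN/b\le\bar\omega$.

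Consider an active interval starting at $t_1$. Put $\hat{\bm\xi}=\bm\xi_i/\abs{\bm\xi_i}$ and $\bm\omega^0=k\bm\xi_i\times\bm r_i/\abs{\bm\xi_i}^2$. Then $\frac d{dt}\hat{\bm\xi}=\bm\omega^0\times\hat{\bm\xi}$. In a frame rotating with angular velocity $\bm\omega^0$, the vector $\hat{\bm\xi}$ is fixed, and $\bm h_i$ moves at speed $\gamma$ unless it equals $\hat{\bm\xi}$. The function $c=\bm h_i^\top\hat{\bm\xi}$ satisfies
\[
\dot c=\gamma\bm n_i^\top(\bm h_i\times\hat{\bm\xi})=\gamma\sqrt{1-c^2}.
\]
It cannot equal $-1$ on an interval, because $\bm h_i$ would then be fixed in the rotating frame. Thus the angle between $\bm h_i$ and $\hat{\bm\xi}$ decreases at rate $\gamma$ until it is zero, and stays zero for the rest of the interval.

If $u_i(t)>0$, then $\abs{\bm\xi_i(t)}>b$. The follower has then been active since a time $t_1$ with $\abs{\bm\xi_i(t_1)}=2b/3$. By \eqref{eq:radial}, $t-t_1>b/(3kN)=\pi/\gamma$, so $\bm h_i(t)=\hat{\bm\xi}(t)$. Therefore $u_i\bm h_i=\bm f(\bm\xi_i)$ at all times, which gives \eqref{eq:reduced}.

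For existence, regard \eqref{eq:reduced} as a differential inclusion. Its right-hand side is upper semicontinuous, has nonempty compact convex values, and grows at most linearly. It therefore has a solution on $[0,\infty)$ \cite[\S7]{Filippov1988}, and this solution determines the modes. Keep $\bm h_i$ constant on idle intervals. On active intervals, move it in the rotating frame along a shortest arc to $\hat{\bm\xi}$ at speed $\gamma$, and then keep it there. This heading obeys \eqref{eq:law}, and the preceding paragraph gives $u_i\bm h_i=\bm f(\bm\xi_i)$. Hence \eqref{eq:model} holds.
\end{proof}

The energy of \eqref{eq:reduced} has a potential part and a kinetic part. The potential part is
\begin{equation}\label{eq:Psi}
\Psi=\sum_{\mc E}\abs{\bm P_{ij}\bm z_{ij}}=\sum_{\mc E}\abs{\bm P_{ij}(\bm\delta_j-\bm\delta_i)}.
\end{equation}
Let $\bm r$ stack the vectors $\bm r_i$. Sums over $i$ range over $\mc V_f$.

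\begin{Lemma}\label{lm:potential}
Along every solution,
\begin{align}
\Psi&\ge\sqrt\lambda\,\abs{\bm\delta},\label{eq:psi_a}\\
\bm r^\top\bm\delta&=-\Psi,\label{eq:psi_b}\\
\dot\Psi&=-\bm r^\top\dot{\bm\delta}.\label{eq:psi_c}
\end{align}
\end{Lemma}
\begin{proof}
By \eqref{eq:B}, $\Psi^2\ge\bm\delta^\top\bm{\mc B}_{ff}\bm\delta$, which gives \eqref{eq:psi_a}. Since $\bm q_{ji}=-\bm q_{ij}$ and the leaders have zero error,
\[
-\bm r(t)^\top\bm\delta(\tau)=\sum_{\mc E}\bm q_{ij}(t)^\top\bm P_{ij}\bm z_{ij}(\tau)\le\Psi(\tau),
\]
with equality at $\tau=t$. This proves \eqref{eq:psi_b}. It also shows that $\tau\mapsto\Psi(\tau)+\bm r(t)^\top\bm\delta(\tau)$ has a minimum at $t$. Both $\Psi$ and $\bm\delta$ are Lipschitz in time, so \eqref{eq:psi_c} follows for almost all $t$.
\end{proof}

For $\abs{\bm v}\le\bar v$, the kinetic part is
\begin{equation}\label{eq:E}
E(\bm\xi,\bm v)=\int_0^{\abs{\bm\xi}}\!\sigma(\tau)d\tau-\bm\xi^\top\bm v+b\abs{\bm v}+\frac{b\abs{\bm v}^2}{2\bar u}.
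\end{equation}
Throughout, we write
\begin{gather*}
x=\abs{\bm\xi},\qquad \zeta=(x-2b)_+,\qquad s=\abs{\bm v},\\
x^*=b+bs/\bar u,\qquad \bm\xi^*=b\bm e+b\bm v/\bar u,
\end{gather*}
where $\bm e=\bm v/s$ if $s>0$ and $\bm e=\bm0$ otherwise. Then $\sigma(x^*)=s$ and $\abs{\bm\xi^*}\le2b$. A subscript $i$ on these quantities, or on $E$, means evaluation at $(\bm\xi_i,\bm v_i^*)$.

\begin{Lemma}\label{lm:kinetic}
We have $E(\bm\xi^*,\bm v)=0$ and, for all $\bm\xi,\bm\eta\in\mb R^d$,
\begin{gather}
E(\bm\xi,\bm v)\ge s(b-x)_++\Delta\zeta+(xs-\bm\xi^\top\bm v),\label{eq:E_a}\\
E(\bm\xi,\bm v)\ge\frac b{2\bar u}\abs{\bm f(\bm\xi)-\bm v}^2,\label{eq:E_b}\\
(\bm\xi-\bm\eta)^\top(\bm f(\bm\xi)-\bm v)\ge E(\bm\xi,\bm v)-E(\bm\eta,\bm v).\label{eq:E_c}
\end{gather}
\end{Lemma}
\begin{proof}
Since $\int_0^{x^*}\sigma=bs^2/(2\bar u)$,
\begin{equation}\label{eq:polar}
E=J+(xs-\bm\xi^\top\bm v),\quad J=\int_{x^*}^{x}(\sigma(\tau)-s)d\tau .
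\end{equation}
Both terms are nonnegative and vanish at $\bm\xi=\bm\xi^*$. The integrand equals $-s$ below $b$ and is at least $\Delta$ above $2b$, which gives \eqref{eq:E_a}. From $0\le\sigma'\le\bar u/b$ we get $(\sigma(x)-s)^2\le2\bar uJ/b$. For $x>0$,
\[
\abs{\bm f(\bm\xi)-\bm v}^2=(\sigma(x)-s)^2+\frac{2\sigma(x)}{x}(xs-\bm\xi^\top\bm v),
\]
and $\sigma(x)/x\le\bar u/b$. This proves \eqref{eq:E_b}, by continuity also at $x=0$. Finally, $E(\cdot,\bm v)$ is convex with gradient $\bm f(\cdot)-\bm v$, which gives \eqref{eq:E_c}.
\end{proof}

The total energy is $H=\Psi+k^{-1}\sum_iE_i$. Multiplying time and all positions by $k$ turns \eqref{eq:reduced} into the same system with $k=1$. This change leaves the velocities and $\bm\xi_i$ unchanged, multiplies $\bm\delta$, $\Psi$ and $H$ by $k$, and divides $\rho$ and $\bar a$ by $k$. We call these \emph{normalized units}.

Almost everywhere on the set where $\bm v_i^*=\bm0$, both $\dot{\bm v}_i^*$ and $\dot s_i$ vanish. Hence \eqref{eq:E} gives $\dot E_i=\dot{\bm\delta}_i^\top\dot{\bm\xi}_i-(\bm\xi_i-\bm\xi_i^*)^\top\dot{\bm v}_i^*$. Together with \eqref{eq:psi_c}, in normalized units,
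\begin{equation}\label{eq:Hdot}
\dot H=\sum_i\big[-\bm\xi_i^\top\dot{\bm\delta}_i-(\bm\xi_i-\bm\xi_i^*)^\top\dot{\bm v}_i^*\big].
\end{equation}
This derivative has no definite sign. The next lemma reduces the search for a strict Lyapunov function to one inequality per follower. The vectors $\bm y_i$ in it serve only the analysis.

\begin{Lemma}\label{lm:lyapunov}
Use normalized units and let $L=\Delta\sqrt\lambda$. Suppose that on $[t_0,\infty)$ we have $\abs{\dot{\bm v}_i^*}\le\Delta/2$, and that there are $\mu\ge0$ and absolutely continuous $\bm y_i$ with $\abs{\bm y_i}\le2b$, $\abs{\dot{\bm y}_i}\le2b$ and
\begin{equation}\label{eq:cert}
\Gamma_i:=(\bm y_i-\tfrac12\bm\xi_i)^\top\dot{\bm\delta}_i-(\bm\xi_i-\bm\xi_i^*)^\top\dot{\bm v}_i^*\le-\tfrac14E_i+\mu
\end{equation}
for all $i\in\mc V_f$. Then there is an absolutely continuous $\chi\ge0$ on $[t_0,\infty)$ such that $\chi\le H\le\frac53\chi$ and
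\begin{equation}\label{eq:chi}
10(1+\chi/L)\dot\chi\le-\chi+8n_f\mu .
\end{equation}
In particular, $\limsup_{t\to\infty}\chi\le8n_f\mu$.
\end{Lemma}
\begin{proof}
Let $F(H)=H+H^2/(2L)$ and consider
\begin{equation}\label{eq:W}
W=F(H)+\sum_i\bm\delta_i^\top(\bm y_i+\tfrac12\bm\xi_i).
\end{equation}
Put $Z=\sum_i\zeta_i$. Both $\bm y_i+\frac12\bm\xi_i$ and $\dot{\bm y}_i-\frac12\bm\xi_i$ have norm at most $3b+\zeta_i/2$. By \eqref{eq:psi_a} and $n_fb\le\sqrt\lambda/16$,
\begin{equation}\label{eq:cross}
\sum_i\abs{\bm\delta_i}\Big(3b+\frac{\zeta_i}2\Big)\le\frac\Psi4+\frac{\Delta Z\Psi}{2L}.
\end{equation}
By \eqref{eq:E_a}, $\Delta Z\le H-\Psi$, so $\Delta Z\Psi\le H^2/4$. The right-hand side of \eqref{eq:cross} is thus at most $F(H)/4$, and
\begin{equation}\label{eq:sandwich}
\tfrac34F(H)\le W\le\tfrac54F(H).
\end{equation}

Next consider the $i$th term of \eqref{eq:Hdot}. If $x_i\ge2b$, then $\bm\xi_i^\top\dot{\bm\delta}_i\ge\Delta x_i$, and the term is at most
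\[
-\Delta x_i+(x_i+2b)\Delta/2=-\Delta\zeta_i/2 .
\]
If $x_i<2b$, it is at most $2b\bar v+2b\Delta=2b\bar u$. Since $2n_fb\bar u\le L/8$ by \eqref{eq:gains},
\begin{equation}\label{eq:crude}
\dot H\le-\Delta Z/2+L/8 .
\end{equation}
Differentiating \eqref{eq:W} and using \eqref{eq:Hdot} gives
\[
\dot W=\frac HL\dot H+\sum_i\Gamma_i+\frac12\bm r^\top\bm\delta+\sum_i\bm\delta_i^\top(\dot{\bm y}_i-\tfrac12\bm\xi_i).
\]
We apply \eqref{eq:crude}, \eqref{eq:cert}, \eqref{eq:psi_b} and \eqref{eq:cross} to the four terms in turn. As $\Psi\le H$,
\begin{align}
\dot W&\le-\frac{\Delta ZH}{2L}+\frac H8-\frac{H-\Psi}4+n_f\mu\notag\\
&\quad-\frac\Psi2+\frac\Psi4+\frac{\Delta Z\Psi}{2L}\notag\\
&\le-H/8+n_f\mu.\label{eq:Wdot}
\end{align}

Define $\chi\ge0$ by $\frac54F(\chi)=W$. It is absolutely continuous because $F^{-1}$ is Lipschitz on $[0,\infty)$. By \eqref{eq:sandwich},
\[
F(\chi)\le F(H)\le\tfrac53F(\chi)\le F(\tfrac53\chi),
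\]
so $\chi\le H\le\frac53\chi$. Now \eqref{eq:Wdot} gives \eqref{eq:chi}. By \eqref{eq:chi}, $\chi$ is bounded, and it decreases at a rate bounded away from zero while it is above any fixed level larger than $8n_f\mu$. This proves the last claim.
\end{proof}

We can now prove the main result.

\begin{Theorem}\label{thm:exact}
Let Assumptions \ref{ass:loc} and \ref{ass:speed} and (M1) hold, and let the gains satisfy \eqref{eq:gains} and $k\ge2N\rho/b$. Define
\[
D=\frac{\Psi(0)}{\sqrt\lambda}+\frac{\bar v}{10k}.
\]
For all initial positions and headings, every solution under \eqref{eq:law} obeys the limits \eqref{eq:limits} and satisfies
\begin{equation}\label{eq:rate}
\abs{\bm\delta(t)}\le\frac53D\exp\Big(-\frac k{10}\Big(t-\frac{10D}{\Delta}\Big)_+\Big)
\end{equation}
for all $t\ge0$. Moreover, $\dot{\bm p}_i-\bm v_i^*\to\bm0$ exponentially. If $\bm v_i^*(0)\ne\bm0$, then also $\bm h_i-\bm v_i^*/\abs{\bm v_i^*}\to\bm0$ exponentially.
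\end{Theorem}
\begin{proof}
Use normalized units. By the gain conditions and $\sqrt\lambda\le N$,
\begin{equation}\label{eq:rho}
\rho N\le b/2,\qquad \rho\le\Delta/(32\bar u)\le1/32 .
\end{equation}
In particular, $\abs{\dot{\bm v}_i^*}\le\Delta/2$. We verify the hypotheses of Lemma~\ref{lm:lyapunov} with $t_0=0$ and $\mu=0$. Fix a follower $i$, write $\bm v=\bm v_i^*$, and drop the index except on $\bm\delta_i$. By (M1) and Gr\"onwall's inequality,
\begin{equation}\label{eq:gronwall}
s(0)\exp(-\rho t)\le s(t)\le s(0)\exp(\rho t).
\end{equation}
If $s(0)=0$, then $\bm v\equiv\bm0$. In this case $\bm y=\bm0$ gives $\Gamma\le-E/2$ by \eqref{eq:E_c}.

Otherwise $s>0$ at all times. Define
\[
\bm S=(\dot{\bm v}\bm v^\top-\bm v\dot{\bm v}^\top)/s^2,\qquad \bm w=\dot{\bm v}-\bm S\bm v=\dot s\bm e .
\]
The skew-symmetric matrix $\bm S$ describes the turning of the target, and $\bm w$ its change of speed. We have
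\[
\dot{\bm S}=(\ddot{\bm v}\bm v^\top-\bm v\ddot{\bm v}^\top)/s^2-2(\dot s/s)\bm S .
\]
Since $\abs{\bm a\bm v^\top-\bm v\bm a^\top}\le\abs{\bm a}s$ for every vector $\bm a$, (M1) yields
\begin{gather*}
\abs{\bm S}\le\rho,\quad \abs{\dot{\bm S}}\le3\rho^2,\quad \abs{\dot{\bm\xi}^*}\le2b\rho,\\
\abs{\bm w}\le\rho s,\quad \abs{\dot{\bm w}}\le5\rho^2s .
\end{gather*}
Choose
\begin{equation}\label{eq:y}
\bm y=\tfrac12\bm\xi^*+\bm S\bm\xi+(b/\bar u)\bm w .
\end{equation}
By Lemma~\ref{lm:reduction} and \eqref{eq:rho},
\begin{align*}
\abs{\bm y}&\le b+\rho N+b\rho\le2b,\\
\abs{\dot{\bm y}}&\le b\rho+3\rho^2N+2\rho N+5b\rho^2\le2b .
\end{align*}
Substituting \eqref{eq:y} and $\dot{\bm v}=\bm S\bm v+\bm w$ into the definition of $\Gamma$ gives
\begin{align}
\Gamma={}&-\tfrac12(\bm\xi-\bm\xi^*)^\top\dot{\bm\delta}_i\notag\\
&+\big[(\bm S\bm\xi)^\top\dot{\bm\delta}_i-(\bm\xi-\bm\xi^*)^\top\bm S\bm v\big]\notag\\
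&+\bm w^\top\big[(b/\bar u)\dot{\bm\delta}_i-\bm\xi+\bm\xi^*\big].\label{eq:three}
\end{align}
The first line is at most $-E/2$ by \eqref{eq:E_c}.

The second line is zero. Indeed, $\bm f(\bm\xi)$ is parallel to $\bm\xi$, and $\bm\xi^*$ is parallel to $\bm v$. Skew-symmetry then gives $(\bm S\bm\xi)^\top\dot{\bm\delta}_i=-(\bm S\bm\xi)^\top\bm v=\bm\xi^\top\bm S\bm v$ and $\bm\xi^{*\top}\bm S\bm v=0$.

For the third line, write $\bm\xi=x\hat{\bm\xi}$ with $\abs{\hat{\bm\xi}}=1$. Put $c=\bm e^\top\hat{\bm\xi}$ and $\beta=x-b\sigma(x)/\bar u$. The bracket equals $b\bm e-\beta\hat{\bm\xi}$, so the line equals $\dot s(b-\beta c)$. On the three pieces of $\sigma$, $\beta$ equals $x$, $b$ and $x-b$, respectively. Hence $0\le\beta\le x$ and $|b-\beta|=(b-x)_++\zeta$. By \eqref{eq:E_a} and \eqref{eq:rho},
\begin{align*}
|\dot s(b-\beta c)|&\le\rho\big[s(b-x)_++s\zeta+sx(1-c)\big]\\
&\le(\rho\bar u/\Delta)E\le E/32 .
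\end{align*}
Thus $\Gamma\le-E/4$, and Lemma~\ref{lm:lyapunov} applies with $\mu=0$.

By \eqref{eq:chi}, $\chi$ is nonincreasing and $Y=\chi\exp(\chi/L)$ satisfies $\dot Y\le-Y/10$. Therefore
\[
\chi(t)\le\chi(0)\min\{1,\exp(\chi(0)/L-t/10)\}.
\]
In the original units this gives
\begin{equation}\label{eq:Hrate}
H(t)\le\frac53H(0)\exp\Big(-\frac k{10}\Big(t-\frac{10H(0)}{L}\Big)_+\Big).
\end{equation}
Since $\bm\xi_i(0)=\bm0$, \eqref{eq:E} and \eqref{eq:gains} give
\[
H(0)\le\Psi(0)+3n_fb\bar v/(2k)\le\sqrt\lambda D .
\]
Now \eqref{eq:rate} follows from \eqref{eq:psi_a}. By \eqref{eq:E_b} and \eqref{eq:Hrate}, $\abs{\dot{\bm\delta}_i}=O(\exp(-kt/20))$. Finally,
\[
s_i\abs{\bm h_i-\bm e_i}\le|s_i-u_i|+\abs{\dot{\bm\delta}_i}\le2\abs{\dot{\bm\delta}_i}.
\]
By \eqref{eq:rho} and \eqref{eq:gronwall}, $s_i(t)\ge s_i(0)\exp(-kt/32)$, which proves the claim on the headings.
\end{proof}

For $\rho=0$ the lower bound on $k$ is void. In the constant-velocity setting of \cite[Thm.~1]{Tran2022}, exponential tracking is therefore possible with any turn-rate limit and any known positive speed margin.

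\subsection{Sufficient condition for collision avoidance}
Theorem~\ref{thm:exact} does not exclude collisions, but it bounds the whole transient. The following counterpart of \cite[Cor.~1]{Tran2022} needs neither aligned initial headings nor an initial estimate of the leaders' velocity.

\begin{Corollary}
Under the hypotheses of Theorem~\ref{thm:exact}, let $\kappa>0$ and suppose $\abs{\bm p_i^*(t)-\bm p_j^*(t)}\ge\kappa+3D$ for all $i\ne j$ and $t\ge0$. Then $\abs{\bm p_i(t)-\bm p_j(t)}\ge\kappa$ for all $i\ne j$ and $t\ge0$.
\end{Corollary}
\begin{proof}
By \eqref{eq:rate}, $\abs{\bm\delta_i}+\abs{\bm\delta_j}\le\sqrt2\abs{\bm\delta}\le3D$. The triangle inequality gives the claim.
\end{proof}

\subsection{Smoothing the bearing feedback}
The speeds are always Lipschitz, but the turn rates inherit the switching in \eqref{eq:r}. For translating targets this switching can be removed. Let all followers use the same nonincreasing $C^1$ function $\epsilon(t)\in(0,1]$, possibly constant, with limit $\epsilon_\infty$. Replace $\bm q_{ij}$ by
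\begin{equation}\label{eq:smooth}
\bm q_{ij}=\frac{\bm M_{ij}^2\bm g_{ij}}{\abs{\bm M_{ij}\bm g_{ij}}},\qquad \bm M_{ij}=\bm P_{ij}+\epsilon\,\bm g_{ij}^*\bm g_{ij}^{*\top}.
\end{equation}
This is the gradient of $\abs{\bm M_{ij}\bm z}$ at $\bm z_{ij}$, and it is smooth in $\bm g_{ij}$. At $\bm z_{ij}=\bm0$ we again allow any subgradient, with $\bm q_{ji}=-\bm q_{ij}$.

\begin{Corollary}
Under the hypotheses of Theorem~\ref{thm:exact}, suppose that all agents have the same target velocity, and let $\ell=\sum_{\mc E}\abs{\bm p_j^*-\bm p_i^*}$. With \eqref{eq:smooth}, the limits \eqref{eq:limits} hold and
\[
\limsup_{t\to\infty}\abs{\bm\delta(t)}\le7\epsilon_\infty\ell/\sqrt\lambda .
\]
If $\epsilon_\infty=0$ and the target speed is bounded away from zero, all inputs are continuous after a finite time.
\end{Corollary}
\begin{proof}
We still have $\abs{\bm q_{ij}}\le1$, so the proof of Lemma~\ref{lm:reduction} is unchanged. Redefine $\Psi=\sum_{\mc E}\abs{\bm M_{ij}\bm z_{ij}}$. Since the target displacements are constant, $\Psi$ depends only on $\bm\delta$ and $\epsilon$. It is convex in $\bm\delta$ with subgradient $-\bm r$, it equals $\epsilon\ell$ at $\bm\delta=\bm0$, and it is nondecreasing in $\epsilon$.

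Consequently \eqref{eq:psi_a} persists, and \eqref{eq:psi_b} becomes $\bm r^\top\bm\delta\le-\Psi+\epsilon\ell$. For $\tau<t$, monotonicity and convexity give $\Psi(\tau)\ge\Psi(t)-\bm r(t)^\top(\bm\delta(\tau)-\bm\delta(t))$. So \eqref{eq:psi_c} and \eqref{eq:Hdot} hold with ``$\le$'', which is the only direction used in Lemma~\ref{lm:lyapunov}.

Take the same $\bm y_i$ as in Theorem~\ref{thm:exact}. In normalized units we obtain \eqref{eq:Wdot} with $\epsilon\ell/2$ in place of $n_f\mu$. Hence $\limsup H\le\frac{20}3\epsilon_\infty\ell$, a bound that is the same in both systems of units. The first claim follows from \eqref{eq:psi_a}. If $\epsilon_\infty=0$, then $H\to0$, so neighbors are eventually distinct. By \eqref{eq:E_b} and the lower bound on the target speed, eventually $u_i>0$. From then on every follower is active with $\bm n_i=\bm0$, and $\bm\omega_i$ is continuous.
\end{proof}

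\section{Formation Tracking under General Maneuvers}\label{sec:general}
We return to the feedback \eqref{eq:r} and allow the target to stop and reverse. No bound on its jerk is assumed.

\subsection{Ultimate bound on the tracking error}
\begin{Theorem}\label{thm:practical}
Let Assumptions \ref{ass:loc} and \ref{ass:speed} and (M2) hold, and let the gains satisfy \eqref{eq:gains} and $k\ge4\bar a/\Delta$. For all initial positions and headings, every solution under \eqref{eq:law} obeys \eqref{eq:limits} and satisfies
\begin{equation}\label{eq:ultimate}
\limsup_{t\to\infty}\abs{\bm\delta(t)}\le5\bar a/k^2 .
\end{equation}
\end{Theorem}
\begin{proof}
In normalized units, $\bar a\le\Delta/4$. Choose $t_0$ after which the acceleration bound holds. Fix a follower and drop its index as before. Take $\bm y=\bm\eta/2$, where
\[
\bm\eta=\frac{b\bm v}{\max\{s,\bar a\}}+\frac{b\bm v}{\bar u}.
\]
The first term is $b$ times the projection of $\bm v/\bar a$ onto the unit ball, and this projection is $1$-Lipschitz. Hence $\abs{\bm\eta}\le2b$ and $\abs{\dot{\bm\eta}}\le b+b\bar a/\bar u\le2b$.

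If $s\ge\bar a$, then $\bm\eta=\bm\xi^*$ and $E(\bm\eta,\bm v)=0$. If $s<\bar a$, then $\bm\eta$ is a nonnegative multiple of $\bm v$ and $0\le x^*-\abs{\bm\eta}\le b$. In that case \eqref{eq:polar} gives $E(\bm\eta,\bm v)\le bs\le b\bar a$. Moreover, by \eqref{eq:E_a},
\[
|(\bm\xi-\bm\xi^*)^\top\dot{\bm v}|\le(4b+\zeta)\bar a\le4b\bar a+E/4 .
\]
Using \eqref{eq:E_c}, we conclude that
\[
\Gamma\le-\tfrac12(E-b\bar a)+4b\bar a+\tfrac14E\le-\tfrac14E+5b\bar a .
\]
Lemma~\ref{lm:lyapunov} with $\mu=5b\bar a$, together with \eqref{eq:psi_a} and \eqref{eq:gains}, gives
\[
\limsup_{t\to\infty}\abs{\bm\delta}\le\frac53\cdot\frac{40n_fb\bar a}{\sqrt\lambda}\le5\bar a .
\]
In the original units this is \eqref{eq:ultimate}.
\end{proof}

If all target accelerations tend to zero, (M2) holds for every $\bar a>0$. Then $\bm\delta\to\bm0$ for all gains satisfying \eqref{eq:gains}. This includes leaders that eventually park.

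\subsection{Limits of performance}
The next bound holds for every controller, even one with communication, unlimited speed in both directions, and knowledge of the target's future.

\begin{Theorem}\label{thm:lower}
Let the target translate along a circle of radius $R>0$ at a constant angular rate $\rho>\bar\omega$. Every trajectory of \eqref{eq:model} with locally integrable $u_i$ and $\abs{\bm\omega_i}\le\bar\omega$ satisfies
\begin{equation}\label{eq:lower}
\limsup_{t\to\infty}\abs{\bm\delta_i(t)}\ge\frac R2\,\frac{\rho-\bar\omega}{\rho+\bar\omega}.
\end{equation}
\end{Theorem}
\begin{proof}
Write $\bm v_i^*=R\rho\,\bm e$, where $\bm e$ and $\bm m$ are orthonormal, $\dot{\bm e}=\rho\bm m$ and $\dot{\bm m}=-\rho\bm e$. Let $c_1=\bm h_i^\top\bm e$ and $c_2=\bm h_i^\top\bm m$. Since $c_1^2+c_2^2\le1$,
\begin{align*}
\tfrac d{dt}(c_1c_2)&=\rho(c_2^2-c_1^2)+\dot{\bm h}_i^\top(c_2\bm e+c_1\bm m)\\
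&\le2\rho(1-c_1^2)-(\rho-\bar\omega).
\end{align*}
The nonholonomic constraint gives $\bm P_{\bm h_i}\dot{\bm\delta}_i=-R\rho\bm P_{\bm h_i}\bm e$. Also $\abs{\dot{\bm P}_{\bm h_i}}=\abs{\dot{\bm h}_i}\le\bar\omega$. Hence
\[
\tfrac d{dt}(\bm e^\top\bm P_{\bm h_i}\bm\delta_i)\le(\rho+\bar\omega)\abs{\bm\delta_i}-R\rho(1-c_1^2).
\]
The function $G=\bm e^\top\bm P_{\bm h_i}\bm\delta_i+Rc_1c_2/2$ therefore satisfies
\[
\dot G\le(\rho+\bar\omega)\abs{\bm\delta_i}-R(\rho-\bar\omega)/2 .
\]
If \eqref{eq:lower} failed, $G$ would be bounded while $\dot G$ would eventually stay below a negative constant. This is impossible.
\end{proof}

\begin{Corollary}\label{cor:optimal}
Fix a formation satisfying Assumption~\ref{ass:loc}, speeds $0<\bar v<\bar u$, and $b$ as in \eqref{eq:gains}. Let $C=(N/b)^2$, and consider targets satisfying Assumption~\ref{ass:speed} and inputs satisfying \eqref{eq:limits}.
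\begin{itemize}
\item[(i)] Asymptotic tracking of all targets in (M1) is possible if $\bar\omega\ge26C\rho$, and impossible if $\bar\omega<\rho$.
\item[(ii)] Suppose $\bar\omega\ge\max\{52N\bar a/(b\Delta),\,\bar a/(2\bar v)\}$. The infimum $\delta^*$ of the ultimate errors that can be guaranteed for all targets in (M2) satisfies
\[
\frac{\bar a}{24\,\bar\omega^2}\le\delta^*\le\frac{845\,C\bar a}{\bar\omega^2}.
\]
\end{itemize}
\end{Corollary}
\begin{proof}
For the positive statements, take $k=b\bar\omega/(13N)$ in Theorems \ref{thm:exact} and \ref{thm:practical}. For the negative statement in (i), apply Theorem~\ref{thm:lower} with $R=\bar v/\rho$. This circular motion satisfies (M1). For the lower bound in (ii), apply it with $\rho=2\bar\omega$ and $R=\bar a/(4\bar\omega^2)$. This motion has acceleration $\bar a$ and speed $\bar a/(2\bar\omega)\le\bar v$, and the right-hand side of \eqref{eq:lower} equals $R/6$.
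\end{proof}

\begin{Remark}
Corollary~\ref{cor:optimal} identifies the optimal dependence on $\rho$, $\bar a$ and $\bar\omega$ for a fixed network and speed margin. The constant $C$ is large. We do not claim that its size, or its dependence on $n_f$, $N$, $\lambda$ and $\Delta$, is optimal.
\end{Remark}

\section{Conclusion}\label{sec:conclusion}
On an undirected, bearing localizable network with a common orientation, nonholonomic followers with any known positive speed margin can track unknown maneuvers from bearings alone and without communication. For the class (M1), convergence is global and exponential once the turn-rate limit exceeds a multiple of $\rho$. For the class (M2) and large $\bar\omega$, the same protocol attains the optimal order $\bar a/\bar\omega^2$ of the ultimate error. It remains to close the gap in the constants, to tune the gains without global bounds, and to prevent collisions from arbitrary initial positions.

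\end{document}
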